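# Magnetic Mirror Descent on Velocities: The Two-Thirds Exponent for Nonlinear Games and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Sokota et al. (2023) proved that magnetic mirror descent solves an $L$-smooth monotone variational inequality with an $\alpha$-strongly convex regularizer in $O((L/\alpha)^2\log(1/\varepsilon))$ operator evaluations. Extragradient methods lower the exponent from 2 to 1. This paper presents a method that goes below 1 for the $\ell_1$ norm and other polyhedral norms, on any convex domain and with any strongly convex regularizer. Up to logarithmic factors, we show that: 1) the method needs $(L/\alpha)^{2/3}\log(1/\varepsilon)$ evaluations, plus an overhead independent of $\varepsilon$ when the Jacobian is Hölder continuous; 2) the overhead scales as $\alpha^{-1/(1+\nu)}$ for Hölder exponent $\nu\le 1/2$, so at $\nu=1/2$ nonlinear problems have the same exponent as matrix games; 3) no deterministic method has a smaller exponent than $2/3$.

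## 1 Introduction

This paper concerns the number of first-order queries needed to compute a regularized equilibrium. Sokota et al. (2023) expressed quantal response equilibria (QREs) of two-player zero-sum games as solutions of a composite variational inequality $\mathrm{VI}(\mathcal Z,F+\alpha\nabla g)$. Their Theorem 3.4 shows that magnetic mirror descent (MMD) with stepsize $\eta\le\alpha/L^2$ satisfies
$$B_\psi(z_*;z_{t+1})\le(1+\eta\alpha)^{-t}B_\psi(z_*;z_1).$$
Each constant-factor gain in accuracy therefore costs $O((L/\alpha)^2)$ evaluations of $F$. Extragradient and optimistic methods need $O(L/\alpha)$ (Cohen et al., 2021; Cen et al., 2021; Jiang & Mokhtari, 2022), which is optimal for the Euclidean norm (Zhang et al., 2022).

Games, however, are naturally measured in the $\ell_1$ norm. There, Karmarkar et al. (2026) found $\varepsilon$-Nash equilibria of matrix games with $\tilde O(\varepsilon^{-2/3})$ queries. Their method learns a fixed payoff matrix and is built on the geometry of simplices and Euclidean balls.

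We show that neither bilinearity nor a special domain is needed for the exponent $2/3$. For any closed convex $\mathcal Z$, any strongly convex $g$, and any monotone $F$ whose Jacobian is $\nu$-Hölder with constant $H$, where $0<\nu\le 1/2$, our method uses
$$\tilde O\Big((L/\alpha)^{2/3}\log(1/\varepsilon)+\nu^{-1}(HR^\nu/\alpha)^{1/(1+\nu)}\Big)$$
evaluations of $F$. Here $R$ bounds the initial distance to the solution. The method never evaluates a Jacobian and is not told $H$ or $\nu$. To our knowledge, this is the first bound for such nonlinear problems that is sublinear in $1/\alpha$ and polylogarithmic in the dimension.

The main idea is to run MMD on the *velocity* of the iterate. The iterate then follows a short path, along which the Jacobian changes slowly enough to be tracked.

## 2 Background

Section 2.1 describes the problem informally. Sections 2.2 and 2.3 give the definitions used in the proofs.

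### 2.1 Problem Settings and Solution Concepts

A regularized two-player zero-sum game is a problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \alpha\psi_1(x)+f(x,y)-\alpha\psi_2(y),\tag{1}$$
where $f$ is convex-concave. For bilinear $f$ on simplices with negative entropy regularizers, the solution is the logit QRE. For bilinear $f$ on sequence-form polytopes with unit-weight dilated entropy, it is the reduced normal-form QRE of an extensive-form game (Ling et al., 2018). Nonlinear $f$ arises, for example, when players pay convex penalties on their distributions of play.

The algorithm knows the strategy sets and the regularizers. It learns about $f$ only by evaluating $F=(\nabla_xf,-\nabla_yf)$ at feasible points, and we count these evaluations.

### 2.2 Notation

Let $\mathcal A=-\mathcal A$ be a set of $n\ge3$ vectors spanning $\mathbb R^d$. Let $\|\cdot\|$ be the norm with unit ball $\operatorname{conv}\mathcal A$. Its dual norm and the induced matrix norm are
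$$\|G\|_*=\max_{a\in\mathcal A}\langle a,G\rangle,\qquad |M|=\max_{a,b\in\mathcal A}\langle a,Mb\rangle .$$
For the $\ell_1$ norm, $n=2d$ and $|M|=\max_{ij}|M_{ij}|$. We set $\Lambda=4\log(4n)$. The notation $\tilde O$ hides powers of $\Lambda$ and of $\log(2L/\alpha)$.

We write $B_\psi(u;v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$ for a Bregman divergence, $\Psi^*$ for a convex conjugate, and $\iota_{\mathcal Z}$ for the convex indicator of $\mathcal Z$. A function $g$ is 1-strongly convex *relative to* $\psi$ if $B_g\ge B_\psi$.

We also need a smooth substitute for $\|\cdot\|$. Let $q=1+\log n$, let $\|\cdot\|_\circ$ be the norm dual to $G\mapsto(\sum_a|\langle a,G\rangle|^q)^{1/q}$, and let $\omega=\frac12\|\cdot\|_\circ^2$. Half the squared $\ell_q$ norm is strictly convex and $(q-1)$-smooth. By conjugate duality (Beck, 2017, Chapter 5), $\omega$ is differentiable and $(1/\log n)$-strongly convex for $\|\cdot\|_\circ$. Since $n^{1/q}\le e$,
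$$\|u\|_\circ\le\|u\|\le e\|u\|_\circ,\qquad \|\nabla\omega(u)\|_*\le\|u\|_\circ,\qquad\langle\nabla\omega(u),u\rangle=\|u\|_\circ^2.\tag{2}$$
In particular, $\omega$ is $1/(2\Lambda)$-strongly convex for $\|\cdot\|$.

### 2.3 Zero-Sum Games, QREs, and Variational Inequalities

An operator $F:\mathcal Z\to\mathbb R^d$ is *monotone* if $\langle F(z)-F(z'),z-z'\rangle\ge0$. It is *$L$-smooth* if $\|F(z)-F(z')\|_*\le L\|z-z'\|$. Put $h_0=\alpha g+\iota_{\mathcal Z}$.

**Definition 2.1.** A *residual* at $z$ is a vector $G\in F(z)+\partial h_0(z)$. A *solution* $z_*$ is a point at which $0$ is a residual.

Where $g$ is differentiable, this is the usual notion of a solution of $\mathrm{VI}(\mathcal Z,F+\alpha\nabla g)$. A small residual controls the other measures of error.

**Proposition 2.2.** *Let $F$ be monotone, let $g$ be 1-strongly convex on $\mathcal Z$, let $\alpha>0$, and let $G$ be a residual at $z$. Then*
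$$\|z-z_*\|\le\frac{\|G\|_*}{\alpha},\qquad \sup_{z'\in\mathcal Z}\big[\langle F(z),z-z'\rangle+h_0(z)-h_0(z')\big]\le\frac{\|G\|_*^2}{2\alpha}.$$
*If $g$ is also 1-strongly convex relative to $\psi$, and both are differentiable at $z$ and $z_*$, then $B_\psi(z_*;z)+B_\psi(z;z_*)\le\|G\|_*^2/\alpha^2$.*

For a game (1), the supremum bounds the saddle-point gap. Extensive-form games fit the framework as follows.

**Proposition 2.3.** *Let $\mathcal X,\mathcal Y$ be sequence-form polytopes with vertex sets $\Pi_1,\Pi_2$, and let $f(x,y)=x^\top Ay$. Let $\mathcal A$ consist of $\pm(x,0)$ and $\pm(0,y)$ for $x\in\Pi_1$, $y\in\Pi_2$, and work in the span of $\mathcal A$. Then:*

1. *$\mathcal Z=\mathcal X\times\mathcal Y$ has diameter at most 4;*
2. *$F$ is linear and monotone, with norm $U=\max_{x\in\Pi_1,y\in\Pi_2}|x^\top Ay|$;*
3. *the sum $\psi$ of the dilated entropies is $\frac12$-strongly convex on $\mathcal Z$, and $\psi+\iota_{\mathcal Z}$ has subgradients only at strictly positive points.*

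## 3 Algorithms and Theory

Section 3.1 defines the method and states its guarantees. Section 3.2 specializes them to games. Section 3.3 explains the rate and its limits. All proofs are in the appendices.

### 3.1 Convergence Analysis

The method has two components: a mirror map with memory and a linear model of $F$.

**The mirror map.** For $m\ge0$ define the convex $C^1$ function
$$\phi_m(x)=\begin{cases}e^{x-m/2}+e^{m/2},&x\le m,\\ 2e^{x/2},&x\ge m.\end{cases}$$
The method stores a dual vector $\theta$ and, for each $a\in\mathcal A$, the largest value $m_a$ that $\langle a,\theta\rangle$ has taken. Set
$$\Psi(\theta)=\frac1{4n}\sum_{a}\phi_{m_a}(\langle a,\theta\rangle),\qquad \mu_a=\frac{e^{m_a/2}}{4n}.$$
The function $\Psi$ is $C^1$, strictly convex and superlinear. So is $\Psi^*$, and $\nabla\Psi^*=(\nabla\Psi)^{-1}$. The weights $\mu$ define Euclidean norms on vectors and matrices:
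$$\|G\|_\mu^2=\sum_a\mu_a\langle a,G\rangle^2,\qquad \|M\|_\mu^2=\sum_{a,b}\mu_a\mu_b\langle a,Mb\rangle^2.$$

**The model.** Let $\mathcal J$ be the set of matrices $M$ with $|M|\le L$ that are monotone on $\mathcal Z$. Given $\tau>0$ and an integer $K\ge1$, put
$$L_k=\frac{2^{k/2}\tau}{64K}\quad(0\le k<K),\qquad L_K=L.$$
Let $\mathcal M$ be the closed convex set of tuples $\mathbf M=(M_0,\dots,M_K)$ such that $|M_k|\le L_k$ and the sum $M=\sum_kM_k$ lies in $\mathcal J$. We measure tuples by
$$\|\mathbf M\|_\mu^2=K\sum_{k<K}\|M_k\|_\mu^2+\|M_K\|_\mu^2.$$

The following routine attempts to halve a bound on the residual.

**Algorithm 3.1 (Halve).** The inputs are a closed $\sigma$-strongly convex function $h$ with domain $\mathcal Z$, a point $z_0$, a vector $G_0\in F(z_0)+\partial h(z_0)$, a positive number $r\ge\|G_0\|_*$, and a power of two $N$. Set
$$\eta=\frac\Lambda r,\qquad s=\frac{\Lambda r}{\sigma N},\qquad\tau=\frac1{\eta s}=\frac{\sigma N}{\Lambda^2},\qquad K=\log_2(2N).$$
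Start from $\bar z=z_0$, $\theta=0$, $m=0$, $\mathbf M=0$ and $j=0$. Run the following *trial* at most $6N$ times.

1. Put $c=1-(j+1)/N$, and define
$$P(z)=\nabla\Psi^*\Big(\frac{z-\bar z}s\Big),\qquad D(z)=B_\Psi(\theta;P(z)).$$
Let $\tilde z$ minimize $D$ over $\mathcal Z$. Evaluate $F(\tilde z)$.
2. For $\beta\in(0,1]$, let $z_\beta\in\mathcal Z$ and $\xi_\beta\in\partial h(z_\beta)$ solve
$$P(z_\beta)=(1-\beta)\theta+\beta\eta\big(cG_0-F(\tilde z)-M(z_\beta-\tilde z)-\xi_\beta\big).\tag{3}$$
Let $\Gamma(\beta)=D(z_\beta)\max\{1,\beta^2N\}$. Take $\beta=1$ if $\Gamma(1)\le4$. Otherwise take $\beta<1$ with $2\le\Gamma(\beta)\le4$. This step uses no evaluations.
3. Put $z=z_\beta$ and evaluate $F(z)$. Set $G=F(z)+\xi_\beta$ and $\Delta=F(z)-F(\tilde z)-M(z-\tilde z)$.
4. If $\beta\eta\|\Delta\|_\mu\le\frac38\sqrt{D(z)}$, *accept* the trial and update, in order,
$$\theta\leftarrow(1-\beta)\theta+\beta\eta(cG_0-G),\quad \bar z\leftarrow(1-\beta)\bar z+\beta z,\quad m_a\leftarrow\max\{m_a,\langle a,\theta\rangle\}.\tag{4}$$
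If $\beta=1$, increase $j$ by one. If now $j=N$, return $(z,G)$.
5. Otherwise *reject* the trial. Replace $\mathbf M$ by its $\|\cdot\|_\mu$-projection onto
$$\Big\{\mathbf M'\in\mathcal M:\ \|F(z)-F(\tilde z)-M'(z-\tilde z)\|_*\le\tfrac\tau{64}\|z-\tilde z\|\Big\}.\tag{5}$$

The routine *fails* if the set (5) is empty or the trials run out.

The full method calls this routine while removing an auxiliary regularizer. Given $z_1\in\mathcal Z$, write $h_\lambda=h_0+\lambda\,\omega(\cdot-z_1)$.

**Algorithm 3.2 (Velocity MMD).** Set $\lambda=16L$, let $z$ minimize $\langle F(z_1),\cdot\rangle+h_\lambda$, and set $G=F(z)-F(z_1)$. Then repeat the following *round*.

1. Set $\lambda\leftarrow\lambda/2$, then $G\leftarrow G-\lambda\nabla\omega(z-z_1)$ and $\sigma=\alpha+\lambda/(2\Lambda)$.
2. For $r=6\lambda R,\ 3\lambda R,\ \frac32\lambda R$ in turn, replace $(z,G)$ by the output of Halve on $(h_\lambda,z,G,r,N)$. Each time, begin with the least power of two $N\ge(128\Lambda^2L/\sigma)^{2/3}$. After a failure, double $N$ and retry.
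3. Report the point $z$ and the residual $G-\lambda\nabla\omega(z-z_1)$.

The first assumption is the setting of Sokota et al., together with a bound on the initial distance.

**Assumption 3.3.** The set $\mathcal Z$ is closed and convex. The operator $F$ is monotone and $L$-smooth. The function $g$ is closed, and is finite and 1-strongly convex on $\mathcal Z$. We have $0\le\alpha\le L$ and $R>0$, and some solution satisfies $\|z_*-z_1\|\le R$.

The second assumption measures how nonlinear $F$ is.

**Assumption 3.4.** For some $\nu\in[0,\frac12]$ and $H\ge0$, there are matrices $J(z)\in\mathcal J$, $z\in\mathcal Z$, with the following property. Whenever $z',z''\in\mathcal Z$ lie within distance $\rho>0$ of $z$,
$$|J(z')-J(z)|\le H\rho^\nu,\qquad\|F(z')-F(z'')-J(z)(z'-z'')\|_*\le H\rho^\nu\|z'-z''\|.$$

If $F$ is $C^1$, $|\nabla F|\le L$, and $\nabla F$ is $\nu$-Hölder on $\mathcal Z$ with constant $H$, then $J=\nabla F$ works. In particular, an affine $F$ has $H=0$. An $H_1$-Lipschitz Jacobian gives $\nu=\frac12$ and $H=\sqrt{2LH_1}$, because $\min\{2L,H_1\rho\}\le\sqrt{2LH_1\rho}$. Finally, *every* $L$-smooth $F$ satisfies the assumption with $J=0$, $\nu=0$ and $H=L$.

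**Theorem 3.5.** *Suppose Assumptions 3.3 and 3.4 hold with $\alpha>0$, and let $0<\varepsilon\le1$. Algorithm 3.2 reports a point $z$ with a residual of norm at most $\varepsilon\alpha R$ after*
$$O\left(\Big(\frac{\Lambda^2L}\alpha\Big)^{2/3}\log\frac\Lambda\varepsilon+\Lambda^2\min\Big\{\frac1\nu,\log\frac\Lambda\varepsilon\Big\}\Big(\frac{HR^\nu}\alpha\log\frac{\Lambda L}\alpha\Big)^{\frac1{1+\nu}}\right)$$
*evaluations of $F$, all at points of $\mathcal Z$. The implied constant is absolute.*

By Proposition 2.2, this point satisfies $\|z-z_*\|\le\varepsilon R$. Under the last hypothesis of that proposition, it also satisfies $B_\psi(z_*;z)+B_\psi(z;z_*)\le\varepsilon^2R^2$. With no regularity beyond Assumption 3.3, the theorem recovers the extragradient bound up to logarithms. Any $\nu>0$ improves the dependence on $1/\alpha$ polynomially.

Unlike MMD, the method also converges at temperature zero.

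**Corollary 3.6.** *Suppose Assumptions 3.3 and 3.4 hold with $\alpha=0$, and let $0<\delta\le LR$. Up to powers of $\Lambda$ and $\log(2LR/\delta)$, Algorithm 3.2 reports a residual of norm at most $\delta$ after $O\big((LR/\delta)^{2/3}+(HR^{1+\nu}/\delta)^{1/(1+\nu)}\big)$ evaluations.*

The exponent $2/3$ cannot be lowered. Kornowski and Shamir (2025) proved this for Nash equilibria of matrix games. For completeness, we prove a version for the present problem.

**Proposition 3.7.** *Let $T\ge1$, $d=4(T+1)$, and use the $\ell_1$ norm. There are $\mathcal Z,g,z_1,\alpha,L,R$ with $L/\alpha=48(T+1)^{3/2}\log d$ for which the following holds. For every deterministic method that makes $T$ evaluations, there is an affine $F$ satisfying Assumptions 3.3 and 3.4 with $H=0$ on which the output $z$ has residual norm at least $\alpha R/e$ and $\|z-z_*\|_1\ge\alpha R/(2eL)$.*

### 3.2 Application to Two-Player Zero-Sum Games

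In this section $\psi=\psi_1+\psi_2$ and $0<\varepsilon\le\frac12$. We call $z$ *$\varepsilon$-accurate* if $B_\psi(z_*;z)+B_\psi(z;z_*)\le\varepsilon$, where $z_*$ solves (1).

**Corollary 3.8.** *Let $\mathcal X,\mathcal Y$ be simplices and let $\psi_1,\psi_2$ be negative entropies. Let $f$ be convex-concave and $C^3$, with all second and third partial derivatives bounded in absolute value by $L\ge\alpha>0$. Then an $\varepsilon$-accurate point can be found with $\tilde O((L/\alpha)^{2/3}\log(1/\varepsilon))$ gradient evaluations.*

**Corollary 3.9.** *In the setting of Proposition 2.3, let $0<\alpha\le U$ and $n=2(|\Pi_1|+|\Pi_2|)$. An $\varepsilon$-accurate approximation of the reduced normal-form QRE can be found with*
$$O\Big(\Big(\frac{U\log^2n}{\alpha}\Big)^{2/3}\log\frac{\log n}\varepsilon\Big)$$
*evaluations of $(Ay,A^\top x)$.*

Both corollaries hold for any strictly positive magnet, since a magnet adds a linear term to $\psi$. One may also use the $\ell_1$ norm on sequences, as in Proposition 2.4 of Sokota et al. If $\psi$ has modulus $\gamma$ in that norm, $U$ is replaced by $\max_{ij}|A_{ij}|/\gamma$, and $n$ by twice the number of sequences. The diameter in that norm then enters the final logarithm.

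### 3.3 Velocity MMD Summary

The update of $\theta$ in (4) is an MMD step in dual coordinates. Its primal variable is the velocity $(z-\bar z)/s$. Its magnet has dual coordinates $\eta cG_0$ and slides to the origin. Three facts give the rate.

- Monotonicity keeps $\Psi(\theta)\le1$. This bounds the final residual and the speed of the iterate.
- Because $\Psi$ remembers running maxima, the weights $\mu$ only increase and have total mass at most 1. Every Jacobian therefore has weighted Frobenius norm at most $L$, in any dimension.
- Each rejection corrects the model by about $\tau$ in that norm. A fixed Jacobian causes about $(L/\tau)^2$ rejections, against $N\approx\tau/\alpha$ accepted trials. These counts balance at $(L/\alpha)^{2/3}$. The component $M_k$ absorbs the drift of the Jacobian over $2^k$ steps.

The improvement is in evaluations of $F$; we claim no improvement in running time. The method is centralized, and it solves explicit monotone and convex subproblems involving $d\times d$ matrices. Its leading term beats $L/\alpha$ once $L/\alpha\gg\Lambda^4$. The bounds matter in high dimension, since $d+1$ evaluations determine an affine operator.

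## 4 Related Work

**Convex Optimization and Variational Inequalities** Linear rates with condition number $L/\alpha$ in Bregman geometry appear in Cohen et al. (2021) and Jiang and Mokhtari (2022). Methods that query Jacobians are faster (Monteiro & Svaiter, 2012; Zhang et al., 2026), but forming one Jacobian can take $d$ evaluations. The quasi-Newton method of Jiang and Mokhtari (2024) learns a Lipschitz Jacobian from evaluations, as ours does. It is Euclidean, and its gain over extragradient sets in after a number of iterations proportional to $d$. Loginov et al. (2026) obtain fast rates on $\ell_1$ balls when smoothness is measured in the Euclidean norm, a constant that can be $d$ times our $L$.

**Quantal Response Equilibria** Cen et al. (2021) gave extragradient methods for QREs of matrix games with rate linear in $1/\alpha$. Liu et al. (2023) analyzed regularized optimistic methods for extensive-form games. Proposition 2.3 rests on the known equivalence between dilated entropy and entropy over pure strategies (Bai et al., 2022). Fan et al. (2024) prove a closely related strong convexity bound.

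**Query Complexity of Matrix Games** The closest work is that of Karmarkar et al. (2025, 2026), to whom the exponent $2/3$ for matrix games is due. We take from them the Frobenius bound in weighted norms, the rule that each query either makes progress or improves a model, and the use of movement to pay for shortened steps. They also amortize model learning across subproblems. Lower bounds are due to Kornowski and Shamir (2025) and, for randomized methods, Wu and Fang (2026). The new elements here are the passage to velocities and the use of a mirror map with memory. They separate the learning geometry from $\mathcal Z$ and $g$, and allow a varying Jacobian to be tracked.

**Other Borrowed Tools** Cutkosky et al. (2023) let an online learner choose increments in nonconvex minimization. The function $\phi_m$ is of the kind used by Azéma and Yor (1979) for running maxima of martingales. The projection onto (5) is a least-change secant update (Dennis & Schnabel, 1979). The covariance in Lemma B.3 is the one in the transportation formula of Burachik et al. (1999).

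## 5 Conclusion

For polyhedral norms, we lowered the exponent of $L/\alpha$ in the linear rate for composite variational inequalities to the optimal value $2/3$. It was 2 for MMD and 1 for extragradient methods. The result holds on any convex domain and for any strongly convex regularizer, and a Hölder continuous Jacobian adds only a one-time cost. Appendix C lists the questions that remain.

# Appendices

## A Proofs for Section 2

### A.1 Proof of Proposition 2.2

Strong monotonicity of $F+\partial h_0$ gives $\alpha\|z-z_*\|^2\le\langle G,z-z_*\rangle$, which proves the first bound.

Put $\xi=G-F(z)\in\partial h_0(z)$. Strong convexity gives $h_0(z)-h_0(z')\le\langle\xi,z-z'\rangle-\frac\alpha2\|z-z'\|^2$. The expression in the supremum is therefore at most $\|G\|_*\|z-z'\|-\frac\alpha2\|z-z'\|^2\le\|G\|_*^2/(2\alpha)$.

For the last claim, compare the subgradients $\xi$ and $-F(z_*)$ with the directional derivatives of $h_0$ along $[z,z_*]$. This gives
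$$\alpha\langle\nabla g(z)-\nabla g(z_*),z-z_*\rangle\le\langle\xi+F(z_*),z-z_*\rangle\le\langle G,z-z_*\rangle\le\|G\|_*^2/\alpha.$$
The left side is at least $\alpha(B_\psi(z_*;z)+B_\psi(z;z_*))$. ∎

### A.2 Proof of Proposition 2.3

Each point of $\mathcal Z$ has norm at most 2. The matrix $J$ of $F$ is skew-symmetric, and for $a,b\in\mathcal A$ the value $\langle a,Jb\rangle$ is $0$ or $\pm x^\top Ay$ for a pair of vertices. This proves the first two claims.

The conjugate of $\psi_1+\iota_{\mathcal X}$ is $\theta\mapsto\log\sum_{\pi\in\Pi_1}e^{\langle\theta,\pi\rangle}$, as both obey the same soft-max recursion over information states (Bai et al., 2022). Hence $\psi_1(x)$ is the least negative entropy of a distribution on $\Pi_1$ with mean $x$. Let $p,p'$ attain this minimum for $x,x'$. By Pinsker's inequality, negative entropy is 1-strongly convex in $\ell_1$, so
$$\psi_1(tx+(1-t)x')\le t\psi_1(x)+(1-t)\psi_1(x')-\tfrac{t(1-t)}2\|p-p'\|_1^2 .$$
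Moreover $\|p-p'\|_1\ge\|(x-x',0)\|$. The same holds for $\psi_2$, and $\|(u,v)\|^2\le2\|(u,0)\|^2+2\|(0,v)\|^2$ gives the modulus $\frac12$.

If a sequence has zero mass, then some action has zero mass at an information state whose parent sequence has positive mass. The derivative of $\psi$ toward a strictly positive point is then $-\infty$, so there is no subgradient. ∎

## B Proofs for Section 3

### B.1 Supporting Lemmas

Fix a call of Algorithm 3.1, with $F$ monotone and $L$-smooth. At the start of every trial we have $\bar z\in\mathcal Z$ and $\langle a,\theta\rangle\le m_a$ for all $a$. Call the state *good* if $\Psi(\theta)\le1$. Since $\phi_m\ge e^{m/2}$, a good state satisfies
$$\sum_a\mu_a\le1,\qquad\|G\|_\mu\le\|G\|_*,\qquad\|M\|_\mu\le|M|,\qquad\|\theta\|_*\le\max_am_a\le\Lambda/2\tag{6}$$
for all vectors $G$ and matrices $M$. Let $\|\cdot\|_{\mu*}$ be the norm dual to $\|\cdot\|_\mu$. Then
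$$\|u\|\le\|u\|_{\mu*},\qquad \|Mu\|_\mu\le\|M\|_\mu\|u\|_{\mu*}.\tag{7}$$
The first inequality is dual to $\|G\|_\mu\le\|G\|_*$. The second follows by summing $\langle M^\top a,u\rangle^2\le\|M^\top a\|_\mu^2\|u\|_{\mu*}^2$ with weights $\mu_a$.

**Lemma B.1.** *In a good state, let $\hat\theta\in\mathbb R^d$ satisfy $B_\Psi(\theta;\hat\theta)\le D$.*

1. *We can write $\nabla\Psi(\hat\theta)-\nabla\Psi(\theta)=u+v$ with $\|u\|_{\mu*}\le2\sqrt D$ and $\|v\|\le D$. Also $\|\nabla\Psi(\theta)\|\le1$.*
2. *If $\|\zeta\|_*\le1$, then $B_\Psi(\hat\theta+\zeta;\hat\theta)\le2\|\zeta\|_\mu^2+2D\|\zeta\|_*^2$.*

*Proof.* For $\phi=\phi_m$, the function $\log\phi'(x)=x-\frac12\max\{m,x\}$ is increasing and 1-Lipschitz. Thus $\varrho=\sqrt{\phi'}$ satisfies $0\le\varrho'\le\varrho/2$ almost everywhere, and
$$\Big|\frac{d}{dx}(\varrho(x)-\varrho(\hat x))^2\Big|\le|\varrho(x)-\varrho(\hat x)|\,\varrho(x)\le|\phi'(x)-\phi'(\hat x)|.$$
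Integrating from $\hat x$ gives $(\varrho(x)-\varrho(\hat x))^2\le B_\phi(x;\hat x)$.

Let $p_a=\phi'_{m_a}(\langle a,\theta\rangle)/(4n)$, and define $\hat p_a$ likewise from $\hat\theta$. Put $\chi_a=\sqrt{\hat p_a}-\sqrt{p_a}$. Then $p_a\le\mu_a$ and $\sum_a\chi_a^2\le D$.

We have $\nabla\Psi(\theta)=\sum_ap_aa$, whose norm is at most $\sum_a\mu_a\le1$. Since $\hat p_a-p_a=2\sqrt{p_a}\chi_a+\chi_a^2$, we may take $u=2\sum_a\sqrt{p_a}\chi_aa$ and $v=\sum_a\chi_a^2a$. Cauchy–Schwarz gives $\langle G,u\rangle\le2\sqrt D\|G\|_\mu$ for every $G$, which proves part 1.

For $|t|\le1$, the Lipschitz bound on $\log\phi'$ gives
$$B_\phi(\hat x+t;\hat x)\le\phi'(\hat x)(e^{|t|}-1-|t|)\le\phi'(\hat x)t^2.$$
So the divergence in part 2 is at most $\sum_a\hat p_a\langle a,\zeta\rangle^2$. Now use $\hat p_a\le2\mu_a+2\chi_a^2$. ∎

**Lemma B.2.** *In a good state, steps 1 and 2 are well defined. With $D=D(z)$, they guarantee*
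$$D\le4,\qquad\beta\sqrt D\le2/\sqrt N,\qquad D\ge2/N\ \text{ if }\beta<1.\tag{8}$$
*Both $z$ and $\tilde z$ lie within distance $9s$ of $\bar z$. Moreover,*
$$z-\tilde z=s(u+v),\quad\|u\|_{\mu*}\le4\sqrt D,\quad\|v\|\le2D,\quad\|z-\tilde z\|\le8s\sqrt D\tag{9}$$
*for some vectors $u,v$.*

*Proof.* With $w=(z-\bar z)/s$ we have $D(z)=\Psi(\theta)+\Psi^*(w)-\langle\theta,w\rangle$. This is continuous, strictly convex and coercive in $z$, so $\tilde z$ exists.

Define the $\eta\sigma$-strongly monotone map
$$\mathcal T(z)=\theta+\eta\big(F(\tilde z)+M(z-\tilde z)+\partial h(z)-cG_0\big).$$
Equation (3) says that $0\in\mathcal T(z_\beta)+\beta^{-1}(P(z_\beta)-\theta)$. This is a variational inequality with a continuous operator that is monotone on $\mathcal Z$, plus a closed strongly convex function. It has a solution (Ekeland & Temam, 1976, Chapter II), which is unique by strong monotonicity.

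Comparing the inclusions for $\beta$ and $\beta'$, and using that $P$ is monotone, gives
$$\eta\sigma\|z_\beta-z_{\beta'}\|\le|1/\beta-1/\beta'|\,\|P(z_\beta)-\theta\|_*.$$
Hence $\Gamma$ is continuous on $(0,1]$.

For $t\in\mathcal T(z)$, monotonicity of $M$ and convexity of $h$ bound $\langle t,z-\bar z\rangle$ below by an affine function of $z$ plus $\eta h(z)$. Therefore $\langle t,z-\bar z\rangle\ge-C$ for a finite $C$ independent of $z$ and $t$. Writing $\hat\theta=P(z_\beta)$, we get
$$D(z_\beta)=\Psi(\theta)-\Psi(\hat\theta)+\langle\hat\theta-\theta,z_\beta-\bar z\rangle/s\le1+\beta C/s.$$
So $\limsup_{\beta\to0}\Gamma(\beta)\le1$. If $\Gamma(1)>4$, the intermediate value theorem supplies the required $\beta$. The bounds (8) follow from the definition of $\Gamma$.

Since $D(\tilde z)\le D$, Lemma B.1 applies to both $P(z)$ and $P(\tilde z)$. Each of $z,\tilde z$ is thus within $s(1+2\sqrt D+D)\le9s$ of $\bar z$. Subtracting the two decompositions gives (9), where the last bound uses (7) and $\sqrt D\le2$. ∎

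The next two lemmas use the conditions
$$L\le\tau\sqrt N/128,\tag{C1}$$
$$H(9s)^\nu\le\tau/(64K).\tag{C2}$$

**Lemma B.3.** *Under (C1), every state is good and fewer than $2N$ trials are accepted. If the routine returns $(z,G)$, then $G\in F(z)+\partial h(z)$ and $\|G\|_*\le r/2$.*

*Proof.* For the analysis, keep a probability distribution on triples $(z',G',c')$ with $G'\in F(z')+\partial h(z')$. It starts as the point mass at $(z_0,G_0,1)$. An accepted trial multiplies it by $1-\beta$ and adds mass $\beta$ at $(z,G,c)$. Write its mean as $(\bar z,\bar G,\bar c)$; the first coordinate agrees with the algorithm's $\bar z$. By induction on (4), at the start of every trial,
$$\theta=\eta(\bar cG_0-\bar G),\qquad 0\le\bar c-c\le1/N.$$

Let $V=\mathbb E\langle G'-\bar G,z'-\bar z\rangle$. It equals $\frac12\mathbb E\langle G'-G'',z'-z''\rangle$ for two independent samples, so $V\ge0$. We track the energy
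$$\mathcal E=\Psi(\theta)+(\eta/s)V,$$
which starts at $\frac12$.

Consider an accepted trial from a good state, and mark updated quantities with $+$. Put $Q=\langle G-\bar G,z-\bar z\rangle$. Expanding the definitions, and then using strong monotonicity and Jensen's inequality,
$$V^+=(1-\beta)V+\beta(1-\beta)Q,\qquad Q+V=\mathbb E\langle G-G',z-z'\rangle\ge\sigma\|z-\bar z\|^2.$$
With $x=\beta\|z-\bar z\|$, it follows that
$$\beta Q-(V^+-V)=\beta V+\beta^2Q\ge\beta^2(V+Q)\ge\sigma x^2.$$

Let $\hat\theta=P(z)$, so that $\nabla\Psi(\hat\theta)=(z-\bar z)/s$. We have $\theta^+-\theta=\beta\eta((c-\bar c)G_0-(G-\bar G))$ and $\eta/s=\sigma N/r^2$. Hence
$$\langle\nabla\Psi(\hat\theta),\theta^+-\theta\rangle+\frac\eta s(V^+-V)\le\frac\eta s\Big(\frac rNx-\sigma x^2\Big)\le\frac1{4N}.\tag{10}$$

By (3) and (4), $\theta^+=\hat\theta+\zeta$ with $\zeta=-\beta\eta\Delta$. From $\|\Delta\|_*\le2L\|z-\tilde z\|$, (9), (8) and (C1),
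$$\|\zeta\|_*\le\frac{16L\beta\sqrt D}\tau\le\frac{32L}{\tau\sqrt N}\le\frac14.$$
Lemma B.1 and the acceptance test now give $B_\Psi(\theta^+;\hat\theta)\le\frac9{32}D+\frac18D\le D/2$. We also have the identity
$$\Psi(\theta^+)-\Psi(\theta)=\langle\nabla\Psi(\hat\theta),\theta^+-\theta\rangle+B_\Psi(\theta^+;\hat\theta)-D.$$
Updating $m$ does not change $\Psi(\theta^+)$, because $\phi_{\max\{m,t\}}(t)=\phi_m(t)$. Together with (10), this yields
$$\mathcal E^+-\mathcal E\le\frac1{4N}-\frac D2.$$

If $\beta<1$, the right side is at most $-3/(4N)$ by (8). After $j\le N$ accepted trials with $\beta=1$ and $j'$ with $\beta<1$, we therefore have
$$0<\Psi(\theta)\le\mathcal E\le\frac12+\frac{j-3j'}{4N}\le\frac34.$$
Rejections do not change $\mathcal E$. By induction every state is good, and $j'<N$.

The trial that returns has $\beta=1$ and $c=0$, so it sets $\theta=-\eta G$. By (6), $\|G\|_*\le\Lambda/(2\eta)=r/2$. ∎

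**Lemma B.4.** *Under Assumption 3.4, (C1) and (C2), the routine does not fail.*

*Proof.* We show that the set (5) is never empty and that at most $4N$ trials are rejected. With Lemma B.3, this proves the claim.

*A feasible comparator.* Let $\bar z_t$ be the value of $\bar z$ after $t$ accepted trials. By Lemmas B.2 and B.3, $\|\bar z_{t+1}-\bar z_t\|\le9s$ and $t<2^K$. Put $t_k=2^k\lfloor t/2^k\rfloor$ and define $\mathbf J=(J_0,\dots,J_K)$ by
$$J_k=J(\bar z_{t_k})-J(\bar z_{t_{k+1}})\quad(k<K),\qquad J_K=J(\bar z_0).$$
These matrices sum to $J(\bar z_t)\in\mathcal J$. For $k<K$, (C2) and $\nu\le\frac12$ give $|J_k|\le H(9s2^k)^\nu\le L_k$. So $\mathbf J\in\mathcal M$. The points $z$ and $\tilde z$ are within $9s$ of $\bar z_t$, so Assumption 3.4 and (C2) place $\mathbf J$ in the set (5).

*Each rejection moves the model.* In a rejected trial $D>0$, since otherwise $z=\tilde z$ and $\Delta=0$. Let $\mathbf M'$ be the new model and $\Delta'=F(z)-F(\tilde z)-M'(z-\tilde z)$. By (9),
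$$\Delta=\Delta'+s(M'-M)u+s(M'-M)v.$$
Using $\eta s=1/\tau$, (5)–(9) and (C1), the three terms satisfy
$$\beta\eta\|\Delta'\|_\mu\le\frac{\sqrt D}8,\qquad \beta\eta s\|(M'-M)u\|_\mu\le\frac{4\sqrt D}\tau\|M'-M\|_\mu,$$
$$\beta\eta s\|(M'-M)v\|_\mu\le\frac{4L\beta D}\tau\le\frac{\sqrt D}{16}.$$
Rejection means $\beta\eta\|\Delta\|_\mu>\frac38\sqrt D$, so $\|M'-M\|_\mu>3\tau/64$.

Cauchy–Schwarz gives $\|M'-M\|_\mu^2\le2\|\mathbf M'-\mathbf M\|_\mu^2$. Since $\mathbf M'$ is a projection onto a convex set containing $\mathbf J$, the quantity $\Phi=\|\mathbf M-\mathbf J\|_\mu^2$ decreases by at least
$$\|\mathbf M'-\mathbf M\|_\mu^2\ge9\tau^2/2^{13}.\tag{11}$$

*The total available decrease.* Let $\kappa_k=K$ for $k<K$ and $\kappa_K=1$. The $k$th term of $\Phi$ always lies in $[0,4\kappa_kL_k^2]$. The matrix $J_k$ depends on $t$ only through $t_k$, so it changes at most $2^{K-k}-1$ times. The initial value of $\Phi$, plus all increases caused by changes in $\mathbf J$, is thus at most
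$$W=\sum_{k=0}^K2^{K-k}\cdot4\kappa_kL_k^2=\frac{8N\tau^2}{2^{12}}+4L^2\le\frac{9N\tau^2}{2^{12}}.$$
The weights $\mu_a$ never decrease. Replacing $\mu$ by $\mu^+$ raises the $k$th term by at most
$$4\kappa_kL_k^2\Big[\Big(\sum_a\mu_a^+\Big)^2-\Big(\sum_a\mu_a\Big)^2\Big].$$
By (6), these increases also total at most $W$. Since $\Phi\ge0$, (11) allows at most $2W\cdot2^{13}/(9\tau^2)\le4N$ rejections. ∎

### B.2 Proof of Theorem 3.5

The first two steps below also apply when $\alpha=0$.

*Accuracy.* The function $h_\lambda$ is $\sigma$-strongly convex, and $\partial h_\lambda=\partial h_0+\lambda\nabla\omega(\cdot-z_1)$. Let $G\in F(z)+\partial h_\lambda(z)$ and $u=z-z_1$. Monotonicity of $F+\partial h_0$ gives $\langle G-\lambda\nabla\omega(u),z-z_*\rangle\ge0$. By (2),
$$\lambda\big(\|u\|_\circ^2-R\|u\|_\circ\big)\le\|G\|_*\big(e\|u\|_\circ+R\big).\tag{12}$$
If $\|G\|_*\le\lambda R$, then $x=\|u\|_\circ/R$ satisfies $x^2\le(1+e)x+1$, and hence $\|u\|_\circ\le4R$.

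We claim that $G\in F(z)+\partial h_\lambda(z)$ and $\|G\|_*\le\lambda R$ hold after initialization and after each round. Initially, the inclusion is the optimality condition for $z$, and $\|G\|_*\le eL\|u\|_\circ$. With $\lambda=16L$, (12) gives $(16-e^2)\|u\|_\circ\le(16+e)R$. So $\|u\|_\circ\le3R$ and $\|G\|_*\le3eLR\le\lambda R$.

Suppose the claim holds for $2\lambda$. After step 1 of the next round, $G\in F(z)+\partial h_\lambda(z)$ and $\|G\|_*\le2\lambda R+4\lambda R=6\lambda R$. Every $N$ tried satisfies (C1). By Lemma B.3, the three successful calls reduce the bound to $\frac34\lambda R$, which proves the claim. The reported residual therefore has norm at most $5\lambda R$.

*Cost of a round.* A call makes at most $12N$ evaluations. By doubling, a sequence of retries costs at most 24 times its last $N$. Condition (C2) is equivalent to
$$N^{1+\nu}\ge64K\Lambda^2\,\frac H\sigma\Big(\frac{9\Lambda r}\sigma\Big)^\nu.\tag{13}$$
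Let $Y=\Lambda^2L/\sigma$. Since $\sigma\le2L$, we have $Y\ge40$. Assumption 3.4 always holds with $(\nu,H)=(0,L)$, so Lemma B.4 guarantees success by some $N=O(Y\log Y)$. Every call therefore has $K=O(\log(\Lambda L/\sigma))$.

Now apply Lemma B.4 with the given $(\nu,H)$. Using this bound on $K$ and $r\le6\lambda R$ in (13), a round costs
$$O\left(\Big(\frac{\Lambda^2L}\sigma\Big)^{2/3}+\Big[\Lambda^2\,\frac{HR^\nu}\sigma\Big(\frac{\Lambda\lambda}\sigma\Big)^\nu\log\frac{\Lambda L}\sigma\Big]^{\frac1{1+\nu}}\right).\tag{14}$$

*Summing over rounds.* Let $\alpha>0$ and $x=\lambda/(\Lambda\alpha)$. Then $\sigma=\alpha(1+x/2)$ and $\Lambda\lambda/\sigma\le2\Lambda^2\min\{x,1\}$. Up to a constant, (14) is at most
$$\Big(\frac{\Lambda^2L}\alpha\Big)^{2/3}\min\{1,x^{-2/3}\}+\Lambda^2\Big(\frac{HR^\nu}\alpha\log\frac{\Lambda L}\alpha\Big)^{\frac1{1+\nu}}\min\{x^\nu,x^{-1}\}^{\frac1{1+\nu}}.$$
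The value of $x$ halves each round, and the target is met once $\lambda\le\varepsilon\alpha/5$. Over the rounds with $x>1$, both factors involving $x$ sum to $O(1)$. There are $O(\log(\Lambda/\varepsilon))$ rounds with $x\le1$. Over these rounds, $x^{\nu/(1+\nu)}$ sums to $O(\min\{1/\nu,\log(\Lambda/\varepsilon)\})$. This gives the stated bound. ∎

### B.3 Proofs of the Corollaries

*Corollary 3.6.* Here $\sigma=\lambda/(2\Lambda)$, and it suffices to reach $\lambda\le\delta/(5R)$. Apart from logarithms, the two terms of (14) are $(L/\lambda)^{2/3}$ and $(HR^\nu/\lambda)^{1/(1+\nu)}$. Both grow geometrically, so the last round dominates. ∎

*Corollary 3.8.* Use the $\ell_1$ norm, for which $\psi$ is $\frac12$-strongly convex. Take $g=2\psi$, temperature $\alpha/2$ and $R=4$. The derivative bounds give $|\nabla F|\le L$ and make $\nabla F$ $L$-Lipschitz, so we may take $\nu=\frac12$ and $H=\sqrt2L$. Points with a residual are strictly positive. Apply Theorem 3.5 with accuracy $\sqrt\varepsilon/4$, followed by Proposition 2.2. ∎

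*Corollary 3.9.* Argue in the same way with the norm of Proposition 2.3, $L=U$ and $H=0$. ∎

### B.4 Proof of Proposition 3.7

The proof hides a chain in random directions. In this section $m=T+1$, so $d=4m$. Take $\mathcal Z=\mathbb R^d$, $z_1=0$, and $g=\frac d2\|\cdot\|_2^2$, which is 1-strongly convex in $\ell_1$. Set
$$\alpha=\frac1{dm},\qquad R=\sqrt{dm},\qquad L=\frac{48\sqrt m\log d}d.$$
Let $\rho>1$ solve $\rho-1/\rho=1/m$, so that $\rho\le1+1/m$. For orthonormal $u_1,\dots,u_m$, write $x_k=\langle u_k,z\rangle$ and define
$$F(z)=\sum_{k<m}(x_{k+1}u_k-x_ku_{k+1})+(x_1/\rho-1)u_1.$$
This map is affine and monotone. The residual at $z$ is $G=F(z)+z/m$. Taking the inner product of $G=0$ with $z_*$ gives $\|z_*\|_2^2/m=x_1-x_1^2/\rho\le1$. Hence $\|z_*\|_1\le R$.

*Choosing the directions.* Regard the output as query number $m$. After query $k$, draw $u_k$ uniformly from the unit vectors orthogonal to $u_1,\dots,u_{k-1}$ and to the first $k$ queries. The value of $F$ at query $k$ depends only on $u_1,\dots,u_k$, so all answers are consistent with the final $F$.

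*Bounding the entries.* Each $u_k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Conditionally on the past, each coordinate therefore satisfies $\mathbb E\,e^{tu_k^i}\le e^{t^2/d}$. With $b=4\sqrt{\log d/d}$, the Chernoff bound gives $\Pr(|u_k^i|>b)\le2d^{-4}$.

Likewise, the martingale sum $\sum_{k<m}u_k^i\mathbf 1\{|u_k^i|\le b\}u_{k+1}^j$ has moment generating function at most $e^{t^2mb^2/d}$. It exceeds $b^2\sqrt m$ in absolute value with probability at most $2d^{-4}$. There are at most $2d^2$ events of these two kinds, so some outcome avoids them all. For that outcome, every entry of $\nabla F$ has absolute value at most $2b^2\sqrt m+b^2\le L$.

*The output.* At the output, $x_m=0$. By the choice of $\rho$, the coefficients of $x_1,\dots,x_{m-1}$ cancel in the following sum:
$$\sum_{k=1}^m\rho^{k-1}\langle u_k,G\rangle=-1.$$
Since $\rho^{k-1}\le e$, we get $\|G\|_2\ge1/(e\sqrt m)$, and so $\|G\|_\infty\ge1/(e\sqrt{dm})=\alpha R/e$. Finally, $\|G\|_\infty\le(L+1/m)\|z-z_*\|_1\le2L\|z-z_*\|_1$. ∎

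## C Future Work

Proposition 3.7 settles the exponent of $L/\alpha$. It does not settle the logarithmic factors or the dependence on $\varepsilon$. We also do not know whether the overhead $(HR^\nu/\alpha)^{1/(1+\nu)}$ is optimal, and a Hölder exponent below $1/2$ may already suffice for the exponent $2/3$. On the computational side, it would be useful to have a decentralized version whose steps cost as little as those of MMD.
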